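# How much accuracy is lost by computing with neural networks? – Sharp constants in generalised hardness of approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generalised hardness of approximation (GHA) occurs when algorithms can solve a problem down to a certain accuracy, the approximation threshold, and no further. Thesing and Hansen showed that if a family of functions on a cube is computable to accuracy $\epsilon$ from point samples, then an algorithm can compute ReLU neural networks (NNs) approximating it to accuracy $12\epsilon$. They asked whether 12 can be replaced by 1. We prove that it can, without additional samples. We then determine the optimal constant, in the maximum norm, when the given algorithm is correct only with probability $p$ and the NN must be computed deterministically. For continuous functions and algorithms that halt almost surely, it is $\lfloor 1/p\rfloor$. For algorithms that need not halt, it is 1 if $p>2/3$, it is 2 if $1/2<p\le 2/3$, and it is infinite otherwise. Requiring that the modulus of variation of the NN never exceeds that of the target multiplies the threshold by at most 2, and this is sharp. Finally, for deterministic methods that finish sampling before they see the evaluation point, the constant 1 is achieved with polynomial overhead in time.

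## 1 Introduction

Approximation theory guarantees that accurate NNs exist for a great variety of tasks. In deep learning, however, an algorithm has to find the network from finitely many inexact data. The work on GHA [2, 3] shows that this is a real restriction: there can be a positive threshold below which no algorithm succeeds, although suitable NNs exist. This raises the following question:

> *When no algorithm can compute an accurate NN, is the obstacle the problem itself, or the requirement that the answer be an NN?*

Thesing and Hansen [1, Theorem 4.1] showed that, for approximation from point samples, this requirement costs at most a factor of 12 compared with any deterministic algorithm. Their first open problem is whether the true factor is 1. We answer it affirmatively. We also find the exact factor when NNs compete against randomised algorithms, and when the NNs are required to be stable.

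**Theorem 1.1** (Informal version of Theorem 4.1) *Consider a family of functions $f:[0,1]^d\to\mathbb R^m$ accessed through inexact point samples, with errors measured in the maximum norm.*

1. *Any accuracy achieved by a deterministic algorithm is achieved by computable NNs.*
2. *If the functions are continuous, $\epsilon$ is rational, and an almost surely halting algorithm achieves accuracy $\epsilon$ with probability at least $p$ at each point, then NNs of uniform accuracy $\lfloor 1/p\rfloor\epsilon$ can be computed deterministically. This factor is optimal for every $p$.*
3. *NNs that vary no more than the unknown target, at every scale, can be computed to any accuracy above twice the approximation threshold. The factor 2 is optimal.*
4. *If the algorithm in 1 consists of a sampling phase followed by an evaluation phase, with a known time bound, then the NN can be computed with polynomial overhead.*

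The third statement gives families with two phase transitions. We construct one that behaves as follows.

| $\epsilon<1$ | $1<\epsilon<2$ | $\epsilon>2$ |
|---|---|---|
| No deterministic algorithm achieves accuracy $\epsilon$ | Accurate NNs can be computed, but they are unstable even for constant targets | Accurate and stable NNs can be computed |

## 2 Theoretical preliminaries and computability from point samples

Let $I=[0,1]^d$ and let $\mathcal F$ be a family of functions $I\to\mathbb R^m$. No regularity is assumed unless stated. We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. The dyadic grids and their overlapping cells are
$$G_n=I\cap 2^{-n}\mathbb Z^d,\qquad C_n(v)=\{x\in I:\|x-v\|\le 2^{-n}\},\quad v\in G_n .$$
For $x\in I$, let $r_k(x)\in G_k$ be obtained by rounding each coordinate to the nearest grid value, with ties rounded up. Thus $\|r_k(x)-x\|\le 2^{-k-1}$. As in [1], the *modulus of variation* is
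$$\omega_f(h)=\sup\{\|f(x)-f(x')\|:x,x'\in I,\ |x-x'|\le h\}.$$

**Definition 2.1** (Oracles) A *point oracle* for $x\in I$ is a map $\psi_x:\mathbb N_0\to\mathbb Q^d$ with $\|\psi_x(k)-x\|\le 2^{-k}$. A *sampling oracle* for $f$ assigns to each dyadic $\xi\in I$ and $k\in\mathbb N_0$ a vector $\psi_f(\xi,k)\in\mathbb Q^m$ with $\|\psi_f(\xi,k)-f(\xi)\|\le 2^{-k}$.

**Remark 2.2** Algorithms are oracle Turing machines. Oracles are called recursive in [1], but they are required there at every real point. We therefore follow the standard convention [2, 4] that an algorithm must work for all oracles, computable or not. Requesting a whole grid of samples at once, as in [1], gives the same notion of computability.

**Definition 2.3** Let $\epsilon>0$ and $0<p\le1$. An *$(\epsilon,p)$-algorithm* for $\mathcal F$ is an algorithm $\Gamma$ with access to independent fair coins and the following property. For all $f\in\mathcal F$, $x\in I$ and oracles $\psi_f,\psi_x$, with probability at least $p$ it stops and returns $y\in\mathbb Q^m$ with $\|y-f(x)\|<\epsilon$. It is *halting* if it stops with probability 1 on each such input. The family is *$\epsilon$-computable* if it has a deterministic $(\epsilon,1)$-algorithm.

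Our first aim is to extract from $\Gamma$ finitely many outputs that control $f$ on the whole cube. Fix $f\in\mathcal F$ and $\psi_f$. For $v\in G_n$ and each of the $2^n$ coin strings of length $n$, run $\Gamma$ for $n$ steps with the point oracle $k\mapsto r_k(v)$. A step uses at most one coin. Discard the run if it has not stopped, or if it queries the point oracle at some $k\ge n$. Let $L_n(v)$ be the list of the remaining outputs, with multiplicity. This list is computable from $\psi_f$.

**Lemma 2.4** *Let $\Gamma$ be an $(\epsilon,p)$-algorithm.*

*(a) For every $x\in C_n(v)$, at most $(1-p)2^n$ entries $y$ of $L_n(v)$ are wrong for $x$, meaning that $\|y-f(x)\|\ge\epsilon$.*

*(b) Let $\eta>0$. For all sufficiently large $n$ and all $v\in G_n$, some open ball of radius $\epsilon$ contains at least $(p-\eta)2^n$ entries of $L_n(v)$. If $\Gamma$ is halting, then in addition $L_n(v)$ has at least $(1-\eta)2^n$ entries.*

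*Proof.* (a) Define
$$\psi(k)=r_k(v)\quad(k<n),\qquad \psi(k)=r_k(x)\quad(k\ge n).\tag{1}$$
For $k<n$ we have $\|r_k(v)-x\|\le 2^{-k-1}+2^{-n}\le 2^{-k}$, so $\psi$ is a point oracle for $x$. Each retained run is also a run of $\Gamma$ with this oracle, and its coin string has probability $2^{-n}$. Wrong outputs have total probability at most $1-p$.

(b) Suppose one of the assertions fails for infinitely many $n$, at points $v_n\in G_n$. Since $I$ is compact and each $G_k$ is finite, we can pass to a subsequence along which $v_n\to x$ and, for each $k$, the point $r_k(v_n)$ is eventually equal to some $a_k$. Then $\|a_k-x\|\le2^{-k-1}$, so $(a_k)$ is a point oracle for $x$.

Run $\Gamma$ with this oracle. By continuity of probability, there is $t$ such that, with probability at least $p-\eta$, it stops within $t$ steps, queries the point oracle only at $k<t$, and returns a point within distance less than $\epsilon$ of $f(x)$. If $\Gamma$ is halting, we can also arrange that the first two properties hold with probability at least $1-\eta$.

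For large $n$ in the subsequence, $n\ge t$ and $r_k(v_n)=a_k$ for all $k<t$. All these runs then contribute to $L_n(v_n)$, a contradiction. ∎

An *$\epsilon$-table* for $f$ consists of a level $n$ and rational vectors $(y_v)_{v\in G_n}$ such that
$$\|y_v-f(x)\|<\epsilon\qquad\text{for all }v\in G_n,\ x\in C_n(v).$$
Each entry is accurate on its entire cell. Interpolating a table therefore incurs no further error from the variation of $f$.

**Theorem 2.5** *A family $\mathcal F$ is $\epsilon$-computable if and only if a deterministic algorithm computes an $\epsilon$-table for each $f\in\mathcal F$ from any $\psi_f$. If $f$ has an $\epsilon$-table of level $n$, then $\omega_f(2^{-n-1})\le2\epsilon$.*

*Proof.* Given a deterministic $\Gamma$, search for an $n$ for which all lists $L_n(v)$ are non-empty, and choose $y_v\in L_n(v)$. By Lemma 2.4 with $p=1$, the search ends and produces an $\epsilon$-table.

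Conversely, given a table, project $\psi_x(n+1)$ onto $I$ and round it to $v\in G_n$. Then $x\in C_n(v)$, so we may return $y_v$.

Finally, if $|x-x'|\le2^{-n-1}$, then both points lie in $C_n(r_n(x))$, and so $\|f(x)-f(x')\|<2\epsilon$. ∎

## 3 Neural networks and approximations from tables

An NN is a composition of affine maps with rational coefficients and the componentwise ReLU $\sigma(t)=\max\{0,t\}$. NNs represent maxima, minima and absolute values exactly, and they carry values between layers by $t=\sigma(t)-\sigma(-t)$.

**Definition 3.1** The family $\mathcal F$ is *$\epsilon$-NN-computable* if a deterministic algorithm, given any $\psi_f$ with $f\in\mathcal F$, returns an NN $\Psi$ with $\|\Psi(x)-f(x)\|\le\epsilon$ on $I$. It is *stably $\epsilon$-NN-computable* if the algorithm can also ensure that $\omega_\Psi(h)\le\omega_f(h)$ for all $h>0$. The thresholds $\epsilon_{\rm alg}$, $\epsilon_{\rm NN}$ and $\epsilon_{\rm st}$ are the infima of the $\epsilon$ for which $\mathcal F$ is $\epsilon$-computable, $\epsilon$-NN-computable and stably $\epsilon$-NN-computable, respectively.

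We need three constructions. The first is the well-known interpolation on the Kuhn triangulation [5, 6]. This triangulation divides each grid cube into $d!$ simplices according to the order of the local coordinates.

**Lemma 3.2** ([5, 6]) *From rational vectors $(y_v)_{v\in G_n}$ one can compute an NN $P$ that is affine on each Kuhn simplex and satisfies $P(v)=y_v$. In particular,*
$$P(x)\in\operatorname{conv}\{y_v:x\in C_n(v)\}\qquad(x\in I).\tag{2}$$
*On each simplex, $\partial_iP$ is a difference quotient of the data along an edge parallel to the $i$th axis.*

*Proof.* Put $\varphi(z)=\sigma(1-\max\{0,z_1,\dots,z_d\}+\min\{0,z_1,\dots,z_d\})$ and $P(x)=\sum_v y_v\varphi(2^n(x-v))$. By translation and permutation, it suffices to consider $z=2^nx$ with $1=z_0\ge z_1\ge\dots\ge z_d\ge z_{d+1}=0$. At the vertex $a=e_1+\dots+e_j$ of this simplex, $0\le j\le d$, we have $\varphi(z-a)=z_j-z_{j+1}$. This is the corresponding barycentric coordinate. For all other $a\in\mathbb Z^d$ we have $\varphi(z-a)=0$. ∎

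The second construction obtains (2) without writing down the table. It builds on the extraction of bits at shifted points used by Fearnley, Goldberg, Hollender and Savani [7, Appendix E]. We use an exact partition of unity in place of their median.

**Lemma 3.3** *Suppose $y_v=A\,\mathcal C(v)$, where $A$ is a rational matrix and $\mathcal C$ is a Boolean circuit acting on the $d(n+1)$ binary digits of $2^nv$. Then an NN satisfying (2) can be computed in time polynomial in $d$, $n$ and the sizes of $A$ and $\mathcal C$.*

*Proof.* Let $\Delta=1/(4(d+1))$ and $\chi(t)=\sigma(t)-\sigma(t-1)\in[0,1]$. For $1\le i\le d$ and $0\le j\le d$, put
$$u_{ij}=2^nx_i+\frac{j}{d+1}\in[0,2^{n+1}),\qquad v^j=2^{-n}(\lfloor u_{ij}\rfloor)_{i=1}^d .$$
Then $v^j\in G_n$ and $x\in C_n(v^j)$.

An NN computes $\operatorname{dist}(u,\mathbb Z)$ on $[0,2^{n+1}]$ by applying $u\mapsto|u-2^l|$ for $l=n,\dots,0$, followed by $u\mapsto\min\{u,1-u\}$. Hence it also computes
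$$a_j=\chi\big(\Delta^{-1}\min_i\operatorname{dist}(u_{ij},\mathbb Z)-1\big),\qquad \lambda_j=\max_{l\le j}a_l-\max_{l<j}a_l,$$
where the empty maximum is 0. For each $i$, at most one $j$ has $\operatorname{dist}(u_{ij},\mathbb Z)<2\Delta$. As there are $d+1$ shifts, some $a_j$ equals 1. Thus the $\lambda_j$ are non-negative and sum to 1. Moreover, $\lambda_j>0$ implies $\operatorname{dist}(u_{ij},\mathbb Z)>\Delta$ for all $i$.

Starting from $u=u_{ij}$, for $l=n,\dots,0$ compute $\beta_l=\chi((u-2^l)/\Delta)$ and replace $u$ by $u-2^l\beta_l$. The $\beta_l$ always lie in $[0,1]$. If $\lambda_j>0$, they are the binary digits of $\lfloor u_{ij}\rfloor$.

Feed these values into $\mathcal C$, implementing NOT by $1-a$ and AND by $\sigma(a+a'-1)$. The output $z^j$ has entries in $[0,1]$, and equals $\mathcal C(v^j)$ if $\lambda_j>0$. Whether or not $\lambda_j$ vanishes, we therefore have $\sigma(z^j+(\lambda_j-1)\mathbf 1)=\lambda_j\mathcal C(v^j)$. Consequently
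$$A\sum_j\sigma\big(z^j+(\lambda_j-1)\mathbf 1\big)=\sum_j\lambda_jy_{v^j}$$
satisfies (2). The construction uses polynomially many neurons and weights of polynomial length. ∎

The third construction preserves the modulus of variation exactly. The modulus is not known to the algorithm, the samples are inexact, and $f$ may be discontinuous.

**Lemma 3.4** *Given a sampling oracle for a bounded $f:I\to\mathbb R^m$, and rationals $r,\delta\in(0,1)$ and $B\ge\sup_I\|f\|$, one can compute an NN $\Psi$ with $\omega_\Psi\le\omega_f$ and $\|\Psi-f\|\le\omega_f(r)+\delta$ on $I$.*

*Proof.* Write $\omega=\omega_f$. Subdividing a segment shows that $\omega(\ell h)\le\ell\,\omega(h)$ for $\ell\in\mathbb N$.

*Step 1: a lower bound on $\omega$.* Sample $f$ with error at most $\delta/8$ on a dyadic grid that comes within Euclidean distance $r$ of every point of $I$. If all answers are within $\delta/2$ of the answer at 0, return that constant. It has the required properties.

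Otherwise $\omega(d)\ge\delta/4$. Since $\lceil d/h\rceil\le2d/h$ for $0<h\le d$, we obtain
$$\omega(h)\ge\kappa h\quad(0<h\le d),\qquad \kappa=\delta/(8d).\tag{3}$$

*Step 2: smoothing.* Choose a rational $\gamma>0$ with $3\gamma d\le r$ and $\gamma(B+1)\le\delta$. The map $\Lambda x=(1-3\gamma)x+\gamma\mathbf 1$ sends $J=[-\gamma,1+\gamma]^d$ into $[0,1-\gamma]^d$. Let $\rho$ be the $C^2$ probability density that is proportional to $\prod_i u_i^3(\gamma-u_i)^3$ on $[0,\gamma]^d$ and zero elsewhere. For a power of two $s\le\gamma$, chosen below, set $f_s(z)=f(s\lfloor z/s\rfloor)$ and
$$g(x)=\int_{[0,\gamma]^d} f_s(\Lambda x+u)\rho(u)\,du=\int_I f_s(z)\rho(z-\Lambda x)\,dz\qquad(x\in J).$$

For $x\in I$, this averages values of $f$ at points within distance $3\gamma\sqrt d\le r$ of $x$. Hence $\|g-f\|\le\omega(r)$ on $I$. For rational $x$, the average is finite and has computable rational weights, so we can evaluate $g(x)$ to any precision. By differentiating $\rho$, we can compute a bound $M$, independent of $s$, on all first and second derivatives of $g$ in Euclidean unit directions.

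Choose a rational $h_0>0$ with $2h_0\le\gamma$ and $2Mh_0\le\gamma\kappa/2$. Then choose $s$ with $sd\le3\gamma h_0$. If $x,x'\in J$ and $h=|x-x'|\ge h_0$, the roundings of $\Lambda x+u$ and $\Lambda x'+u$ are at distance at most $(1-3\gamma)h+s\sqrt d\le h$. Therefore $\|g(x)-g(x')\|\le\omega(h)$.

Now let $x,x'\in I$ with $0<h=|x-x'|<h_0$. Put $\ell=\lceil h_0/h\rceil$ and $x''=x+\ell(x'-x)$. Then $h_0\le\ell h\le2h_0$, so $x''\in J$ and $\|g(x'')-g(x)\|\le\omega(\ell h)\le\ell\,\omega(h)$. Taylor's theorem at $x$ gives
$$\Big\|g(x')-g(x)-\frac{g(x'')-g(x)}{\ell}\Big\|\le \frac{M(1+\ell)h^2}{2}\le2Mh_0h .$$
Combining the two cases, for all $x,x'\in I$ and $h=|x-x'|$,
$$\|g(x)-g(x')\|\le\omega(h)+\gamma\kappa h/2.\tag{4}$$

*Step 3: interpolation.* Choose $t=2^{-n}$ with $d(Md+2)t\le\gamma\kappa/2$. Evaluate $g$ on $G_n$ with error at most $t^2$, and let $P$ be the interpolant from Lemma 3.2. On each simplex, the mean value theorem gives $\|\partial_iP-\partial_ig\|\le(Md+2)t$. Thus $P-g$ has Lipschitz constant at most $\gamma\kappa/2$. Also $\|P-g\|\le Mdt+t^2\le\gamma$ on $I$. By (3) and (4),
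$$\|P(x)-P(x')\|\le\omega(h)+\gamma\kappa h\le(1+\gamma)\omega(h).$$
The network $\Psi=P/(1+\gamma)$ therefore satisfies $\omega_\Psi\le\omega$, and its error is at most $\omega(r)+\gamma+\gamma B\le\omega(r)+\delta$. ∎

To compare running times, we separate sampling from evaluation.

**Definition 3.5** A *learning method with budget $T$* consists of two algorithms, each of which always stops within $T$ steps. The *trainer* reads $\psi_f$ and writes a string $w$. The *predictor* reads $w$ and $\psi_x$ and writes its output in binary fixed-point notation. Both may read $d$ and $m$. For time bounds we use the conventions of [4]: precisions $k$ are written in unary, and the corresponding oracle answers have $k$ binary digits after the point.

Some such separation is necessary. A function that is 1-Lipschitz in the maximum norm can be evaluated at $x$ from a single sample near $x$. In contrast, computing an NN of accuracy below $1/4$ for this class requires $2^d$ samples, since each of $2^d$ disjoint open subcubes may hide a bump of height $\pm1/4$.

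## 4 The main theorem – What does it cost to compute an NN?

**Theorem 4.1** *Let $\mathcal F$ be a family of functions $[0,1]^d\to\mathbb R^m$ and let $\epsilon>0$.*

**(i) Accuracy.** *If $\mathcal F$ is $\epsilon$-computable by $\Gamma$, then it is $\epsilon$-NN-computable. The NN is computed using only sample queries that $\Gamma$ makes with the same $\psi_f$ and some point oracle. Conversely, an $\epsilon$-NN-computable family is $\epsilon'$-computable for all $\epsilon'>\epsilon$. Hence $\epsilon_{\rm NN}=\epsilon_{\rm alg}$. This part holds for every norm on $\mathbb R^m$.*

**(ii) Randomisation.** *If $\epsilon$ is rational and $\mathcal F$ has an $(\epsilon,p)$-algorithm, then $\mathcal F$ is $c\epsilon$-NN-computable, with $c$ given below. Every finite entry is the smallest possible, already for $d=m=1$, and $\infty$ means that no constant works.*

| Given algorithm | Functions | $0<p\le\frac12$ | $\frac12<p\le\frac23$ | $\frac23<p\le1$ |
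|---|---|---|---|---|
| halting | continuous | $\lfloor1/p\rfloor$ | 1 | 1 |
| halting | arbitrary | $\infty$ | 1 | 1 |
| need not halt | continuous or arbitrary | $\infty$ | 2 | 1 |

**(iii) Stability.** *If $\mathcal F$ is $\epsilon$-computable, then it is stably $(2\epsilon+\delta)$-NN-computable for every $\delta>0$. Hence $\epsilon_{\rm alg}\le\epsilon_{\rm st}\le2\epsilon_{\rm alg}$. There is a family of continuous piecewise linear functions on $[0,1]$ with $\epsilon_{\rm alg}=1$ and $\epsilon_{\rm st}=2$. Any deterministic algorithm computing NNs of accuracy $c<2$ for this family returns NNs with unbounded Lipschitz constants on its constant members.*

**(iv) Running time.** *Suppose a deterministic learning method with known budget $T$ computes $\mathcal F$ to accuracy $\epsilon$. Then an NN of accuracy $\epsilon$ can be computed in time polynomial in $d,m,T$, using one run of the trainer and no other samples. If instead the method is an $(\epsilon,p)$-algorithm with fixed $p>1/2$, then such an NN can be computed with probability at least $1-\eta$, for any $\eta\in(0,1)$. This takes $O(dT+\log(m/\eta))$ runs of the trainer and time polynomial in $d,m,T,\log(1/\eta)$.*

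### 4.1 Proof of the main theorem

**Proof of (i).** Compute an $\epsilon$-table by Theorem 2.5 and apply Lemma 3.2. By (2), $P(x)$ is a convex combination of points in the open $\epsilon$-ball about $f(x)$, so it lies in that ball. Samples are requested only while simulating $\Gamma$ with the valid point oracles $k\mapsto r_k(v)$.

For the converse, which is already in [1], compute the NN and bound its Lipschitz constant from its weights. Then evaluate it at a sufficiently accurate approximation of $x$. These arguments, including Lemma 2.4, work for any norm on $\mathbb R^m$. ∎

**Proof of the upper bounds in (ii).** By Lemma 3.2, it suffices to compute a $c\epsilon$-table.

*The constant 1.* If $\Gamma$ is halting and $p>1/2$, fix a rational $b$ with $2(1-p)<b<1$. If $\Gamma$ need not halt and $p>2/3$, fix a rational $b$ with $2(1-p)<b<p$. Search for an $n$ for which every $L_n(v)$ has at least $b2^n$ entries. The search ends by Lemma 2.4(b).

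Let $y_v$ be a coordinatewise median of $L_n(v)$. For $x\in C_n(v)$, fewer than half of the entries are wrong, by Lemma 2.4(a). Each coordinate of $y_v$ therefore lies between the corresponding coordinates of correct entries, and so $\|y_v-f(x)\|<\epsilon$.

*The constant 2.* Let $p>1/2$. Search for an $n$ for which every $L_n(v)$ has a sublist with more than $2^{n-1}$ entries and diameter less than $2\epsilon$. This condition is decidable, and it eventually holds by Lemma 2.4(b).

Let $y_v$ be the centre of the smallest axis-parallel box containing the sublist. Every entry of the sublist is at distance less than $\epsilon$ from $y_v$. For each $x\in C_n(v)$, at least one of these entries is correct, because $(1-p)2^n<2^{n-1}$. Thus $\|y_v-f(x)\|<2\epsilon$.

*The constant $K=\lfloor1/p\rfloor$.* Let $\Gamma$ be halting and $f$ continuous. Since $p>1/(K+1)$, there is a rational $b<1$ with $1-p<bK/(K+1)$. Find $n$ such that every list has at least $b2^n$ entries.

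Fix $v$ and a coordinate $i$. Let $t_1\le\dots\le t_N$ be the $i$th coordinates of the entries of $L_n(v)$, and put
$$\alpha=\frac N{K+1},\qquad q_j=t_{\lceil j\alpha\rceil}\quad(1\le j\le K),\qquad U=\bigcup_{j=1}^K(q_j-\epsilon,q_j+\epsilon).$$
For $x\in C_n(v)$, the indices $l$ with $|t_l-f_i(x)|<\epsilon$ are consecutive. By Lemma 2.4(a), there are at least $N-(1-p)2^n>\alpha$ of them. Deleting the indices $\lceil j\alpha\rceil$ from $\{1,\dots,N\}$ leaves blocks of length at most $\alpha$. Hence $|q_j-f_i(x)|<\epsilon$ for some $j$, which proves that $f_i(C_n(v))\subset U$.

By continuity, $f_i(C_n(v))$ is connected and lies in a single component of $U$. The components are open intervals with rational endpoints and length at most $2K\epsilon$. To identify the right one, sample $f(v)$ with increasing precision until the error interval for $f_i(v)$ lies inside a component. This happens because $U$ is open. The midpoint of that component is at distance less than $K\epsilon$ from $f_i(x)$ for all $x\in C_n(v)$. We take it as the $i$th coordinate of $y_v$. ∎

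**Proof of the lower bounds in (ii).** Take $d=m=1$ and $\epsilon=1$. Let $\tau_j$ be the symmetric tent of height 1 supported on $[2^{-j-1},2^{-j}]$. For rational $a>0$, put
$$\mathcal T_a=\{0\}\cup\{\pm a\tau_j:j\in\mathbb N\}.$$
This family is not $c$-NN-computable for any $c<a$. Indeed, an algorithm run on the zero oracle makes finitely many queries, and some $\tau_j$ vanishes at all queried points. The same NN is then returned on the exact oracles for $a\tau_j$ and $-a\tau_j$. It has error at least $a$ for one of them.

The following *search routine* is correct for every non-zero member of $\mathcal T_a$. It samples the peaks of the tents in turn, with error less than $a/2$, until an answer has absolute value greater than $a/2$. This identifies $f$, which it then evaluates with error less than 1. On $f=0$ it runs forever.

- Let $a<K=\lfloor1/p\rfloor$. Divide $[-a,a]$ into $K$ equal intervals and return the midpoint of a uniformly random one. This is a halting $(1,1/K)$-algorithm, and $1/K\ge p$. Hence $c\ge K$. The case $K=1$ is deterministic and shows that no entry can be below 1.
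- Let $a<2$. With probability $1/3$ each, return $a/2$, return $-a/2$, or run the search routine. For $f=0$, both constants are correct. Otherwise the search routine and the constant of the appropriate sign are correct. This is a $(1,2/3)$-algorithm, so $c\ge2$ in the last row when $p\le2/3$.
- Let $a$ be arbitrary. With probability $1/2$ each, return 0 or run the search routine. This is a $(1,1/2)$-algorithm, so no constant works in the last row when $p\le1/2$.

The uniform choices above are made with fair coins by rejection sampling, which stops almost surely.

For the remaining entry, take all functions with values in $\{-a,a\}$. Guessing the value is a halting $(1,1/2)$-algorithm. Two members that differ only at one irrational point have the same sampling oracles, so no accuracy below $a$ can be achieved deterministically. Since $a$ is arbitrary, no constant works. ∎

**Proof of (iii).** We may assume that $\delta\in(0,1)$ is rational. Compute an $\epsilon$-table, say of level $n$. Apply Lemma 3.4 with $r=2^{-n-1}$ and $B=\max_v\|y_v\|+\lceil\epsilon\rceil$. By Theorem 2.5, $\omega_f(r)\le2\epsilon$, which gives the upper bound. The inequality $\epsilon_{\rm alg}\le\epsilon_{\rm st}$ follows from (i).

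For sharpness, let $t_j=2^{-j-2}$. Let $\mathcal S$ consist of all continuous piecewise linear $f:[0,1]\to\mathbb R$ such that, for some $j\in\mathbb N$,
$$f(0)=j,\qquad j\le f\le j+2\ \text{ on }[0,2t_j],\qquad j-2\le f\le j\ \text{ on }[t_j,1].$$
An algorithm can find $j$ from one sample and read $x$ with error at most $t_j/4$. It returns $j+1$ if the reading is below $3t_j/2$, and $j-1$ otherwise. Its error is at most 1, so $\epsilon_{\rm alg}\le1$.

Suppose an algorithm computes NNs of accuracy $c<2$ for $\mathcal S$. Let $\Psi_j$ be its output on the exact oracle for the constant $j$. Choose unqueried points $x^+\in(0,t_j)$ and $x^-\in(2t_j,3t_j)$. Add to the constant sufficiently narrow tents of heights $2$ at $x^+$ and $-2$ at $x^-$. The resulting member of $\mathcal S$ has a sampling oracle that gives the same answers to all queries made. So $\Psi_j$ approximates it too, and
$$\Psi_j(x^+)-\Psi_j(x^-)\ge4-2c,\qquad |x^+-x^-|<2^{-j}.$$
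The Lipschitz constant of $\Psi_j$ is thus at least $(4-2c)2^j$, although its target is constant. Hence $2\le\epsilon_{\rm st}\le2\epsilon_{\rm alg}\le2$. ∎

**Proof of (iv).** Put $n=T+1$, so that the predictor queries only precisions $k<n$. In the deterministic case, run the trainer to obtain $w$. Let $y_v$ be the predictor's output on $w$ and the oracle $k\mapsto r_k(v)$. The oracle (1) shows that $(y_v)_{v\in G_n}$ is an $\epsilon$-table.

The binary digits of the positive and negative parts of $y_v$ are computable from $w$ and $v$ in polynomial time. The standard simulation of Turing machines by circuits [9, Chapter 6] produces, in polynomial time, a circuit $\mathcal C$ for these digits with $w$ hard-wired. A matrix $A$ whose non-zero entries are signed powers of two recovers $y_v$. Lemma 3.3 now gives the NN.

In the randomised case we fix the coins in advance, following Adleman [10]. For an odd number $R$, run the trainer $R$ times independently and draw $R$ independent coin strings for the predictor. Let $y_v$ be the coordinatewise median of the $R$ resulting predictions at $v$.

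Fix $v$ and $i$. Let $Y$ be the $i$th coordinate of one prediction, and let $f^+$ and $f^-$ be the supremum and infimum of $f_i$ on $C_n(v)$. By (1),
$$\mathbb P(|Y-f_i(x)|<\epsilon)\ge p\qquad\text{for every }x\in C_n(v).$$
The variable $Y$ takes finitely many values and does not depend on $x$. Thus $f^\pm$ are finite, and taking limits gives $\mathbb P(Y\ge f^+-\epsilon)\ge p$ and $\mathbb P(Y\le f^-+\epsilon)\ge p$. By Hoeffding's inequality, the bounds
$$f^+-\epsilon\le (y_v)_i\le f^-+\epsilon$$
fail with probability at most $2\exp(-2R(p-1/2)^2)$.

There are $m(2^n+1)^d$ pairs $(v,i)$. For a suitable $R=O(dT+\log(m/\eta))$, all these bounds therefore hold with probability at least $1-\eta$. In that event, $\|y_v-f(x)\|\le\epsilon$ whenever $x\in C_n(v)$. With the strings fixed, $v\mapsto y_v$ is again computable in polynomial time, and Lemma 3.3 completes the proof. ∎

### 4.2 Implications, future work and connection to previous work

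Theorem 4.1(i) shows that, for approximation from point samples, every obstruction to computing accurate NNs is an obstruction for all deterministic algorithms. We note two further consequences and an open problem.

- *Phase transitions in GHA.* An NN can be evaluated to additional error $\delta$ in time polynomial in its description length and $\log(1/\delta)$. Hence, by (iv), for families indexed by the dimension, the threshold for deterministic polynomial-time learning methods is also unchanged when the output must be an NN.
- *Sampling complexity.* By (i), any bound on the number and precision of the samples that a deterministic algorithm uses, counted over all evaluation points, also holds for computing NNs of the same accuracy. We claim no such bound for (ii) or (iii).
- *Other norms.* The table in (ii) depends on the norm. In the Euclidean plane, take all functions with values in the vertices of an equilateral triangle of side 2. Returning a rational point near the midpoint of a random side is a halting $(\epsilon,2/3)$-algorithm for any given $\epsilon>1$. The value at an irrational point cannot be sampled, so no deterministic accuracy below the circumradius $2/\sqrt3$ is possible. We leave the full table for other norms open.

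The closest earlier results, and the ideas on which we have drawn, are as follows.

- *Computability of NNs.* The framework and the constant 12 are due to Thesing and Hansen [1]. We know of no earlier improvement of this constant. The deterministic case of Lemma 2.4 adapts the classical compactness argument behind computable moduli of continuity and the effective Weierstrass theorem [4, 11]. Here only one accuracy is available, and $f$ need not be continuous. Bournez, Cohen and Wurm [12] approximate computable functions effectively with a fixed recurrent network. Boche et al. [13] study computability barriers in classification and training.
- *Randomised algorithms.* The probabilities $1/2$ and $2/3$ appear in the impossibility results of Bastounis, Hansen and Vlačić [2] for particular optimisation problems. Part (ii) gives conversions valid for all families of the stated types, with optimal losses. Removing randomness by enumerating coin strings goes back to de Leeuw, Moore, Shannon and Shapiro [14]. Breakpoints at $p=1/K$ also occur in Pitt's work on inductive inference [15].
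- *Accuracy and stability.* Colbrook, Antun and Hansen [3] established barriers to computing stable and accurate NNs for inverse problems. Hong and Kratsios [8] use Kuhn interpolation of exact samples to preserve concave moduli of regularity. Lemma 3.4 preserves $\omega_f$ itself from inexact samples. The factor 2 in (iii) is analogous to the gap between interpolatory and central algorithms in information-based complexity [16].
- *Turning algorithms into NNs.* Fearnley et al. [7] efficiently approximate Lipschitz functions given by well-behaved arithmetic circuits with piecewise linear circuits. Kratsios et al. [17] compile real-valued circuits into NNs with explicit size bounds. Both allow an additional approximation error. Part (iv) builds on the technique of [7], adds no error, and assumes no regularity of the target.
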